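# On the tail Wilks phenomenon of the fractional Bayes factor in singular models

Claude

*Autonomous unpublished manuscript*

## Abstract

In regular models, the generalized fractional Bayes factor has a chi-squared null limit whatever its two likelihood powers $a>b$. In singular models the limit generally depends on the geometry of the model, the prior and the nuisance parameters. We ask whether some choice of powers removes this dependence from the upper tail, which governs small p-values. Exactly one choice does, namely O'Hagan's $a=1$, $b\to0$. The upper tail of the limit is then asymptotically equal, constant included, to that of a chi-squared law with possibly fractional degrees of freedom. For analytic models the degrees of freedom are $2\lambda-p_0$, where $\lambda$ is the real log canonical threshold and $p_0$ is the dimension of the null model. They can be estimated from the Bayes factors themselves. Every other choice of powers can misstate the level by an arbitrarily large factor. For a simple null hypothesis on a finite sample space, the relative error of the chi-squared p-value vanishes at all thresholds $1\ll x\ll1/b$. Applications include testing the order of a normal mixture and a binomial mixture from linkage analysis.

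**Key words:** change of measure, fractional Bayes factor, loss of identifiability, mixture model, real log canonical threshold.

## 1 Introduction

The likelihood ratio test owes much of its convenience to the theorem of Wilks (1938), by which one table of critical values serves all regular models. This is lost when parameters are unidentifiable under the null hypothesis. The limit is then a supremum of a squared Gaussian process, whose covariance must be found anew for each model and each value of the nuisance parameter (Chernoff and Lander, 1995; Liu and Shao, 2003).

Bayes factors replace the supremum by an average. Wang and Xu (2020) studied the generalized fractional Bayes factor $\Lambda_{a,b}=\mathrm{BF}_a/\mathrm{BF}_b$, where $\mathrm{BF}_t$ is computed from the $t$-th power of the likelihood. This class contains the proposals of Aitkin (1991) and O'Hagan (1995). They proved that

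$$T_{a,b}=\frac{2\log\Lambda_{a,b}+d\log(a/b)}{a-b}\tag{1}$$

is asymptotically $\chi^2(d)$ in regular models, where $d$ is the difference of the dimensions. They obtained $\chi^2(1)$ in two singular mixture models, for priors vanishing at mixing weight zero. As the powers did not affect these limits, they recommended a fixed $b$, with $(a,b)=(2/3,1/3)$ as a default. They also noted that the degrees of freedom may be hard to find in irregular models.

In a general singular model the limit is not chi-squared, and averaging does not remove the covariance of the Gaussian process. A test, however, uses only the upper tail. We say that a statistic has the *tail Wilks phenomenon* if the upper tail of its null limit, divided by that of $\chi^2(d)$, tends to one. Do any powers $(a,b)$ give this property throughout singular models?

We show that $a=1$, $b\to0$ does, and that nothing else does. The model, the priors and the nuisance parameter enter the tail only through an exponent $d$, which describes the prior mass of small Hellinger balls. This exponent can be estimated from the Bayes factor at two small powers. On finite sample spaces we also let the threshold grow with the sample size $n$, at any rate $o(n)$.

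We treat three examples. The first is the class of analytic models. The second is the test of $k_0$ against $k$ components in a normal location mixture on $\mathbb R^\ell$, where a Dirichlet$(\alpha_1,\dots,\alpha_1)$ prior gives $d=(k-k_0)\min(\alpha_1,\ell/2)$. The third is the binomial mixture of Wang and Xu (2020), including priors for which the chi-squared limit fails.

Three lines of earlier work are closely related. Weak limits of averaged likelihood ratios in unidentifiable models were found by Andrews and Ploberger (1994), Watanabe (2009) and Kariya and Watanabe (2018). Our Proposition 1 is a result of this kind and serves only as a tool. Such limits are commonly calibrated by simulation (Hansen, 1996).

Next, averages of variables with tail index one are insensitive to dependence. This underlies the harmonic mean and Cauchy combination tests (Good, 1958; Wilson, 2019; Liu and Xie, 2020). Chakraborty et al. (2025) give a general theory for a fixed finite number of variables. That principle explains our tail result when the model has finitely many score directions. Singular models typically have a continuum of directions, with correlations arbitrarily close to one.

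Finally, we change measure to a mixture of alternatives, as in Yakir and Pollak (1998) and Siegmund and Yakir (2000). The closest predecessor is Robnik and Seljak (2022). They combined the same identity with a local approximation around the posterior mode to argue that a small p-value can be read from a Bayes factor. Their derivation is approximate. We prove exact tail equivalence without a Laplace approximation, a unique mode or smoothness of the Gaussian process.

Section 2 contains the main theorem and its converse, and Section 3 treats growing thresholds. The examples are in Section 4 and closing remarks in Section 5. Proofs are collected in the appendices.

## 2 Tail Wilks phenomenon of Bayes factors

Let $X_1,\dots,X_n$ be iid observations in a standard Borel space $\mathcal X$ with a $\sigma$-finite measure $\mu$. The null model consists of positive densities $q_\nu$ indexed by a subset of $\mathbb R^{p_0}$, with a proper prior $\Pi_0$. The alternative model consists of densities $p_\theta$ indexed by a standard Borel space $\Theta$, with a proper prior $\Pi$. The true density is $q=q_{\nu_0}$, with law $Q$, and $Qf$ denotes an expectation. Put

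$$L_n(\theta)=\prod_{i=1}^n\frac{p_\theta(X_i)}{q(X_i)},\qquad Z_t=\int L_n(\theta)^t\,\Pi(\mathrm d\theta).$$

Define $Z_t^{(0)}$ likewise from the null model, so that $\mathrm{BF}_t=Z_t/Z^{(0)}_t$.

Let $\mathcal H=L^2(Q)$, with norm $\|\cdot\|$, and let $D$ be the Kullback–Leibler divergence. Define

$$g_\theta=2\big(\sqrt{p_\theta/q}-1\big),\qquad V(\epsilon)=\Pi(\|g_\theta\|\le\epsilon).$$

**Assumption 1.** *The set $\{g_\theta/\|g_\theta\|:g_\theta\ne0\}$ is relatively compact in $\mathcal H$, and $D(q\|p_\theta)=(1/2+o(1))\|g_\theta\|^2$ as $\|g_\theta\|\to0$.*

**Assumption 2.** *$V(\epsilon)>0$ for all $\epsilon>0$. There are $\kappa>0$ and a Borel measure $M$ on $\mathcal H$, with $M(\|h\|\le1)=1$ and $M(rA)=r^\kappa M(A)$ for $r>0$, such that*

$$\frac1{V(\epsilon)}\int\Psi(g_\theta/\epsilon)\,\Pi(\mathrm d\theta)\to\int\Psi\,\mathrm dM\qquad(\epsilon\to0)\tag{2}$$

*for every bounded Lipschitz function $\Psi$ with bounded support.*

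In a regular model, $M$ is a multiple of Lebesgue measure on the span of the scores. In a singular model it lives on a cone, whose span may be infinite-dimensional. Spheres are $M$-null, so $V(r\epsilon)/V(\epsilon)\to r^\kappa$. Write $V_0$ and $M_0$ for the corresponding objects of the null model.

**Assumption 3.** *The null model satisfies Assumptions 1 and 2, with $M_0$ a multiple of Lebesgue measure on a $p_0$-dimensional subspace $\mathcal T$. Alternatively, the null hypothesis is simple, and $p_0=0$, $\mathcal T=\{0\}$, $V_0\equiv1$. In both cases $M$ is invariant under translations by $\mathcal T$, and $d:=\kappa-p_0>0$.*

Thus the null model is regular at the truth, while the alternative need not be. Section 4.1 shows that the invariance is automatic at almost every $\nu_0$. From now on, (1) uses this $d$.

By invariance, $M$ is the product of Lebesgue measure on $\mathcal T$ and a measure on $\mathcal T^\perp$ that is homogeneous of degree $d$. In polar coordinates $h=ru$, the latter is a multiple of

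$$\bar M(\mathrm dh)=c_d\,r^{d-1}\,\mathrm dr\,\sigma(\mathrm du),\qquad c_d=\frac1{2^{d/2-1}\Gamma(d/2)}.$$

Here $\sigma$ is a probability measure on the unit sphere, and its support is compact by Assumption 1. Let $W$ be a measurable version of the centred Gaussian process on $\mathcal H$ with covariance $\langle h,h'\rangle$. Set

$$B_t=\int\exp\{\sqrt t\,W(h)-\|h\|^2/2\}\,\bar M(\mathrm dh),\qquad0\le t\le1,\tag{3}$$

so that $B_0=1$.

Let $v=V/V_0$. When $b$ varies with $n$, we require

$$b\to0,\qquad nb\to\infty,\qquad b^{d/2}\,\frac{v((nb)^{-1/2})}{v(n^{-1/2})}\to1.\tag{4}$$

The last condition always holds if $b\to0$ slowly enough. It is automatic if $v(\epsilon)\sim c\epsilon^d$, and then O'Hagan's choices $b=n^{-1/2}$ and $b=\log(n)/n$ are allowed. If $v(\epsilon)\sim c\epsilon^d|\log\epsilon|^{m-1}$ with $m>1$, it says that $\log(1/b)=o(\log n)$.

**Proposition 1.** *Suppose Assumptions 1–3 hold and $a\in(0,1]$ is fixed. Let $b\in(0,a)$ be fixed or satisfy (4), and put $\beta=\lim b$. Then, under $Q^n$,*

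$$T_{a,b}\rightsquigarrow\frac2{a-\beta}\log\frac{B_a}{B_\beta}.$$

*Under alternatives $\theta_n$ with $\sqrt n\,g_{\theta_n}\to h_0$, the same holds with $W$ replaced by $W+\langle h_0,\cdot\rangle$.*

The limit involves $\sigma$, which in general depends on the model, the prior and $\nu_0$. Our main result is that $\sigma$ disappears from the tail when $(a,\beta)=(1,0)$. Let $\chi^2_\alpha(d)$ be the upper $\alpha$ quantile of $\chi^2(d)$, for real $d>0$.

**Theorem 1.** *For every $d>0$ and every compactly supported probability measure $\sigma$ on the unit sphere, $B_1$ has a continuous distribution and*

$$\lim_{x\to\infty}\frac{\Pr(2\log B_1>x)}{\Pr(\chi^2(d)>x)}=1.\tag{5}$$

*Consequently, under Assumptions 1–3 and (4),*

$$\lim_{\alpha\to0}\lim_{n\to\infty}\frac{Q^n\{T_{1,b}>\chi^2_\alpha(d)\}}{\alpha}=1.$$

**Remark 1.** The mechanism is that $B_1$ is the likelihood ratio of the mixture of Gaussian shifts with mixing measure $\bar M$. Hence the null law of $\log B_1$ is $e^{-s}$ times its law under this mixture. Under a large shift $h$, $\log B_1$ is close to $\|h\|^2/2$ in relative terms. Under $\bar M$, this last quantity has density $s^{d/2-1}/\Gamma(d/2)$ whatever $\sigma$ is. The proof must make this comparison valid on intervals of bounded length.

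The same representation and the Neyman–Pearson lemma show that the limiting test minimizes the $\bar M$-integrated type II error among tests of its size.

**Remark 2.** For a one-sided test of a normal mean, $d=1$ and $2\log B_1=Y^2+2\log\{2\Phi(Y)\}$, with $Y$ standard normal. This variable is unbounded below. Yet at true tail probabilities $0.05$, $0.01$ and $0.001$, the $\chi^2(1)$ table gives $0.046$, $0.0092$ and $0.00094$.

No other powers have the tail Wilks phenomenon in general.

**Proposition 2.** *Let $X_i\sim\mathcal N_k(\theta,\mathbf I_k)$, let the null hypothesis be $\theta=0$, and let $\Pi$ be uniform on the union of the segments $[-1,1]$ of the coordinate axes, so that $d=1$. Fix $a>0$, and suppose $b\to\beta\in[0,a)$ and $nb\to\infty$. Then $T_{a,b}$ has a null limit $T$, and*

$$\lim_{x\to\infty}\frac{\Pr(T>x)}{\Pr(\chi^2(1)>x)}=\begin{cases}k,&\beta>0,\\ k^{1-1/a},&\beta=0.\end{cases}$$

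For $k\ge2$ the ratio is one only when $(a,\beta)=(1,0)$. In particular, every fixed pair, such as $(2/3,1/3)$ or Aitkin's $(2,1)$, inflates small levels by the factor $k$.

It is not necessary to know $d$. Define

$$\hat d=2\log_2(\mathrm{BF}_b/\mathrm{BF}_{2b}),$$

and let $\hat T_{1,b}$ be (1) with $\hat d$ in place of $d$.

**Corollary 1.** *Under Assumptions 1–3,*

$$\lim_{\alpha\to0}\limsup_{b\to0}\limsup_{n\to\infty}\left|\frac{Q^n\{\hat d>0,\ \hat T_{1,b}>\chi^2_\alpha(\hat d)\}}{\alpha}-1\right|=0.$$

This test uses only the three numbers $\mathrm{BF}_1$, $\mathrm{BF}_b$ and $\mathrm{BF}_{2b}$.

## 3 Thresholds growing with the sample size

In Theorem 1 the sample size grows first. For p-values that are small relative to the sample size, a joint limit is needed. We prove one for finite sample spaces. Put $K(\theta)=D(p_\theta\|q)$.

**Theorem 2.** *Suppose $\mathcal X$ is finite and the null hypothesis is simple. Suppose that, on some interval $[0,y_0)$, the law of $K(\theta)$ under $\Pi$ has a density $f$ with*

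$$f(y)\sim c_*\,y^{d/2-1}\qquad(y\downarrow0)\tag{6}$$

*for some $c_*,d>0$. If $nb\to\infty$, $x=x_n\to\infty$ and $bx\to0$, then*

$$\frac{Q^n(T_{1,b}>x)}{\Pr(\chi^2(d)>x)}\to1.$$

**Remark 3.** Condition (6) concerns one real random variable, and nothing else is assumed about the alternative model. With $b=\log(n)/n$, the theorem covers $1\ll x\ll n/\log n$. Any sequence $1\ll x\ll n$ is covered by taking $b=(nx)^{-1/2}$.

## 4 Examples

### 4.1 Analytic models

We call the alternative model *analytic at $q$* if the following hold.

- $\Theta=\{\theta\in O:f_1(\theta)\ge0,\dots,f_J(\theta)\ge0\}$ is compact, where $O\subset\mathbb R^p$ is open and connected and the $f_j$ are nonzero real analytic functions.
- $\Pi$ has a density $\varphi\prod_jf_j^{\gamma_j}$, with $\varphi$ continuous and positive and the $\gamma_j$ real.
- $\theta\mapsto p_\theta/q$ extends to a nonconstant real analytic map from $O$ to $L^4(Q)$.
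- The set $\{\theta:p_\theta=q\}$ meets the support of $\Pi$, and $\|\log(p_\theta/q)\|$ is bounded on a neighbourhood of this set in $\Theta$.

This is essentially the setting of Watanabe (2009). Let $\lambda$ be the real log canonical threshold of $D(q\|p_\theta)$ with respect to $\Pi$, and let $m$ be its multiplicity. See Drton and Plummer (2017) for models in which they are known.

**Proposition 3.**

*(a) A model that is analytic at $q$ satisfies Assumptions 1 and 2, with $\kappa=2\lambda$ and $V(\epsilon)\sim c\epsilon^{2\lambda}|\log\epsilon|^{m-1}$.*

*(b) Suppose that, for all $\nu$ in an open set, the alternative model satisfies Assumption 2 at $q_\nu$ and the null model is differentiable in quadratic mean. Then, for Lebesgue almost every such $\nu$, $M$ is invariant under translations by the span of the null scores.*

Hence, for an analytic alternative and a regular null model, Theorem 1 applies with $d=2\lambda-p_0$ at almost every null parameter where this number is positive.

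### 4.2 Normal mixture model

Consider the mixtures $\sum_{j=1}^kw_j\mathcal N_\ell(\xi_j,\mathbf I_\ell)$. Give the weights a Dirichlet$(\alpha_1,\dots,\alpha_1)$ prior. Independently, let the means be iid with a continuous positive density on a closed ball $\Xi$. The null model has the same form with $k_0<k$ components.

**Proposition 4.** *Suppose $q$ has $k_0$ positive weights and distinct means in the interior of $\Xi$. Then Assumptions 1–3 hold with*

$$d=(k-k_0)\min(\alpha_1,\ell/2).$$

*Moreover, $v(\epsilon)\sim c\epsilon^d$ if $\alpha_1\ne\ell/2$, and $v(\epsilon)\sim c\epsilon^d|\log\epsilon|^{k-k_0}$ otherwise.*

The degrees of freedom do not depend on the true weights, the true means or $\Xi$. For example, on the real line with a uniform prior on the weights, each additional component contributes half a degree of freedom. The change at $\alpha_1=\ell/2$ is the transition between emptying and merging components found by Rousseau and Mengersen (2011).

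### 4.3 Binomial mixture model

Let $q=\mathrm{Bin}(k,1/2)$ with $k\ge2$, and let $p_{\omega,\xi}=(1-\omega)q+\omega\,\mathrm{Bin}(k,\xi)$. Take $\omega\sim\mathrm{Beta}(\alpha_1,\alpha_2)$ with $\alpha_2\ge1$. Independently, let $\xi$ have a continuous positive density $\pi_\xi$ on $[0,1]$. Wang and Xu (2020) treated $\alpha_1>1$, with fixed powers below one.

**Proposition 5.** *If $\alpha_1\ne1$, then Assumptions 1–3 and (6) hold with $d=\min(\alpha_1,1)$. If $\alpha_1<1$, the limit $2\log B_1$ is unbounded below, and so is not chi-squared.*

Thus for $\alpha_1<1$ the chi-squared limit fails, but by Theorem 2 the $\chi^2(\alpha_1)$ p-value has vanishing relative error throughout $1\ll x\ll1/b$.

## 5 Conclusion

The likelihood powers do not affect the chi-squared limit in regular models, but they matter in singular ones. O'Hagan's fractional Bayes factor with a vanishing training fraction is the only member of the class whose small p-values are universally chi-squared. Its degrees of freedom are given by the decay of prior mass near the truth.

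The results have limitations. They do not give exact size at a fixed level, and we have not studied finite samples by simulation. The convergence in (5) is not uniform over models: in Proposition 2, $B_1\to\infty$ in probability as $k\to\infty$. The joint limit is proved only for simple null hypotheses on finite sample spaces, and singular points of the null model are not covered.

# Appendices

Throughout, $c$ and $C$ denote positive constants that may change from line to line. The standard normal density and distribution function are $\phi$ and $\Phi$.

## Appendix A Preliminary results

The first lemma uses the square-root argument of Walker (2004). Its growth condition follows from Assumption 2, under which $V(2\epsilon)/V(\epsilon)$ is bounded.

**Lemma 1.** *Suppose the compactness condition of Assumption 1 holds, and $0<V(r\epsilon)\le Cr^CV(\epsilon)$ for $r\ge1$, $0<\epsilon\le1$. Let $t=1$ or $0<t\le t_0<1$, and let $\epsilon=(nt)^{-1/2}\le1$. Then, uniformly in $n$, $t$ and $R\ge1$,*

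$$Q^n\Big(\frac1{V(\epsilon)}\int_{\|g_\theta\|>R\epsilon}L_n^t\,\mathrm d\Pi\Big)^{1/2}\le Ce^{-cR^2}.$$

*Proof.* We have $Q\sqrt{p_\theta/q}=1-\|g_\theta\|^2/8$. For $t\le t_0$, Hölder's inequality gives

$$Q^nL_n(\theta)^t\le\exp\{-n\min(t,1-t)\|g_\theta\|^2/4\}\le\exp\{-c\|g_\theta\|^2/\epsilon^2\}.$$

Summing over dyadic shells and applying Jensen's inequality proves this case.

Let $t=1$. By compactness, each shell $\{\rho<\|g_\theta\|\le2\rho\}$ splits into at most $N$ sets $A$ on which $g_\theta$ has diameter at most $\rho/2$, with $N$ independent of $\rho$. Hellinger balls are convex. Hence every mixture $\bar p$ over such a set satisfies $\|2(\sqrt{\bar p/q}-1)\|\ge\rho/2$. Factor the marginal density over $A$ into predictive densities, each of which is such a mixture. Successive conditioning gives

$$Q^n\Big(\int_AL_n\,\mathrm d\Pi\Big)^{1/2}\le V(2\rho)^{1/2}e^{-n\rho^2/32}.$$

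Sum over the sets $A$ and over $\rho=2^jR\epsilon$, $j\ge0$, using subadditivity of the square root. □

**Lemma 2.** *For every $\eta>0$, $\int\exp\{W(h)-\eta\|h\|^2/2\}\,\bar M(\mathrm dh)<\infty$ almost surely. Moreover, $\mathrm EB_1^{1/2}<\infty$.*

*Proof.* Partition the support of $\sigma$ into finitely many cells $U_j$ of diameter at most $\delta\le1$, and pick $u_j\in U_j$. For $u\in U_j$, the number $\varrho=\langle u,u_j\rangle$ satisfies $\varrho\ge1/2$ and $1-\varrho^2\le\delta^2$. Also,

$$\mathrm E\big[e^{rW(u)}\mid W(u_j)=z\big]=\exp\{r\varrho z+r^2(1-\varrho^2)/2\}.$$

If $\delta^2<\eta$, the part of the integral with directions in $U_j$ therefore has a finite conditional expectation. This proves the first claim.

For $\eta=1$, the substitution $r\varrho\mapsto r$ bounds that conditional expectation by

$$2^dc_d\int_0^\infty e^{rz-r^2/2}r^{d-1}\,\mathrm dr\le C(1+|z|)^de^{z^2/2}.$$

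The square root of this bound is integrable against $\phi$. Conditional Jensen and summation over $j$ give the second claim. □

**Lemma 3.** *Suppose Assumptions 1–3 hold. Let $t\in(0,1]$ be fixed, or let $t\to0$ with $nt\to\infty$, and put $t_*=\lim t$. Under $Q^n$,*

$$\mathrm{BF}_t/v((nt)^{-1/2})\rightsquigarrow C_*B_{t_*},$$

*where $C_*>0$ does not depend on the sequence $t$. The convergence is joint for finitely many sequences. If $\sqrt n\,g_{\theta_n}\to h_0$, it is also joint with $\log L_n(\theta_n)\rightsquigarrow W(h_0)-\|h_0\|^2/2$.*

*Proof.* Put $\epsilon=(nt)^{-1/2}$, and first consider parameters $\theta_n$ such that $g=g_{\theta_n}$ satisfies $g/\epsilon\to h$. Since $Qg=-\|g\|^2/4$, we have $Qh=0$. Write

$$\log(p_{\theta_n}/q)=g-e_n,\qquad e_n=g-2\log(1+g/2)\ge0.$$

Then $e_n/\epsilon^2\to h^2/4$ in $Q$-probability. By Assumption 1,

$$Qe_n/\epsilon^2=\{D(q\|p_{\theta_n})+Qg\}/\epsilon^2\to\|h\|^2/4.$$

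Scheffé's lemma gives convergence in $L^1(Q)$. By the law of large numbers,

$$t\log L_n(\theta_n)=\sqrt{t/n}\sum_{i=1}^nh(X_i)-\|h\|^2/2+o_{Q^n}(1).\tag{7}$$

Fix $R$. Draw $\theta^1,\dots,\theta^N$, independently of each other and of the data, from $\Pi_{n,R}=\Pi(\cdot\mid\|g_\theta\|\le R\epsilon)$. By (2), the vectors $g_{\theta^j}/\epsilon$ converge in law to iid draws $h^j$ from $M$ conditioned on $\|h\|\le R$. Put $Y_j=L_n(\theta^j)^t$. Skorokhod's representation, (7) and the central limit theorem give

$$(Y_j)_{j\le N}\rightsquigarrow\big(\exp\{\sqrt{t_*}\,W(h^j)-\|h^j\|^2/2\}\big)_{j\le N}.$$

The variables $Y_1$ are uniformly integrable in $n$. If $t_*<1$, this follows from $\mathrm EY_1^{1/t}\le1$. If $t=1$, it follows because $Y_1$ and its limit both have mean one. For every $y>0$, truncation gives

$$\mathrm E\Big|\frac1N\sum_jY_j-\int L_n^t\,\mathrm d\Pi_{n,R}\Big|\le\frac y{\sqrt N}+2\mathrm E(Y_1-y)_+,$$

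and the same bound holds for the limiting variables. Let $N\to\infty$, then $y\to\infty$, and finally $R\to\infty$, using Lemma 1. We obtain

$$Z_t/V(\epsilon)\rightsquigarrow\int\exp\{\sqrt{t_*}\,W(h)-\|h\|^2/2\}\,M(\mathrm dh).$$

The argument applies simultaneously to both models, to finitely many sequences $t$, and to $\log L_n(\theta_n)$.

Let $W_{\mathcal T}$ be the vector of values of $W$ on an orthonormal basis of $\mathcal T$. By Assumption 3, the last integral is a fixed multiple of $e^{t_*|W_{\mathcal T}|^2/2}B_{t_*}$. It is finite by Lemma 2, since $B_{t_*}\le1+B_1$. The limit for the null model is a fixed multiple of $e^{t_*|W_{\mathcal T}|^2/2}$. Taking the ratio proves the lemma. □

**Lemma 4.** *Let $Y_1,\dots,Y_j$ be iid and centred, with variance $\varsigma^2>0$ and $|Y_i|\le C\varsigma$. Put $\tau=\varsigma\sqrt j$. Let $\psi$ be a fixed function of bounded variation with $\int(1+|z|)^\iota\{|\psi(z)|\,\mathrm dz+|\mathrm d\psi(z)|\}<\infty$, where $1<\iota\le3$. As $\varsigma/w\to0$ and $w/\tau\to0$, uniformly in $y\in\mathbb R$,*

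$$\mathrm E\,\psi\Big(\frac{y+\sum_iY_i}w\Big)=\frac w\tau\Big\{\phi(y/\tau)\int\psi+o(1)(1+|y|/\tau)^{-\iota}\Big\}.$$

*Proof.* The nonuniform Berry–Esseen inequality (Nagaev, 1965) gives

$$\Big|\Pr\Big(\sum_iY_i\le z\Big)-\Phi(z/\tau)\Big|\le Cj^{-1/2}(1+|z|/\tau)^{-3}.$$

Here $j^{-1/2}=\varsigma/\tau=o(w/\tau)$. Integrate by parts and use $1+|y|/\tau\le(1+|wz-y|/\tau)(1+|z|)$. This replaces the sum by a normal variable, within the stated error.

The normal expectation is $(w/\tau)\int\psi(z)\phi((wz-y)/\tau)\,\mathrm dz$. The claim follows by dominated convergence from

$$|\phi(u+u')-\phi(u)|\le C\min(|u'|,1)(1+|u'|)^\iota(1+|u|)^{-\iota}.\qquad\square$$

## Appendix B Proofs in Section 2

**Proof of Proposition 1.** Regular variation of $v$, together with (4) when $b\to0$, gives $v((na)^{-1/2})/v((nb)^{-1/2})\sim(b/a)^{d/2}$. The null limit follows from Lemma 3. The limit under alternatives follows from the joint convergence in that lemma, Le Cam's third lemma and the Cameron–Martin formula. □

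**Proof of Theorem 1.** For $u$ in the support of $\sigma$, define

$$G_u(r)=\log\int\exp\{W(h)+r\langle u,h\rangle-\|h\|^2/2\}\,\bar M(\mathrm dh).$$

This is $\log B_1$ after shifting $W$ by $ru$. Expanding $B_1$ by (3) and applying the Cameron–Martin formula gives, for measurable $H\ge0$,

$$\mathrm E\{B_1H(\log B_1)\}=c_d\,\mathrm E\int\!\!\int_0^\infty H(G_u(r))\,r^{d-1}\,\mathrm dr\,\sigma(\mathrm du).\tag{8}$$

Since $0<B_1<\infty$ almost surely, it follows that

$$e^s\Pr(\log B_1>s)=c_d\,\mathrm E\int I_s(u)\,\sigma(\mathrm du),\tag{9}$$

where

$$I_s(u)=\int_0^\infty e^{s-G_u(r)}\,1\{G_u(r)>s\}\,r^{d-1}\,\mathrm dr.$$

*Step 1: growth of $G_u$.* For $0<\eta<1$,

$$r\langle u,h\rangle-\frac{\|h\|^2}2\le\frac{r^2}{2(1-\eta)}-\frac{\eta\|h\|^2}2.$$

By Lemma 2, almost surely $G_u$ is finite on $\mathbb R$ and $\limsup_{r\to\infty}G_u(r)/r^2\le1/2$. As the logarithm of a nondegenerate Laplace transform, $G_u$ is smooth and strictly convex. It takes each value at most twice, so (8) shows that $B_1$ has no atoms.

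For a lower bound, take cells $U_j$ of diameter at most $\delta\le1/2$ as in Lemma 2, and discard those of $\sigma$-measure zero. Let $\bar W_j$ be the $\sigma$-average of $W$ over $U_j$. It is centred normal with variance at most one.

For $u\in U_j$ and $r\ge1$, restrict the integral defining $G_u(r)$ to $h=r'u'$ with $r'\in[r,r+1]$ and $u'\in U_j$. This set has $\bar M$-measure at least $c_\delta/r$. Jensen's inequality gives

$$G_u(r)\ge\log(c_\delta/r)-(r+1)|\bar W_j|+(1-\delta^2/2)r^2-(r+1)^2/2.$$

Thus, with $Y_\delta=C_\delta(1+\max_j|\bar W_j|)$,

$$G_u(r)\ge(1-\delta^2)r^2/2-Y_\delta r\qquad(r\ge1).\tag{10}$$

Letting $\delta\to0$ along a sequence, we find that almost surely, for $\sigma$-almost every $u$, $G_u(r)\sim r^2/2$. By convexity, $G_u'(r)$ lies between the difference quotients over $[(1-\eta)r,r]$ and $[r,(1+\eta)r]$. Hence also $G_u'(r)\sim r$.

*Step 2: the pointwise limit.* For $s>G_u(0)$, the set $\{r\ge0:G_u(r)>s\}$ is a half-line $(r_s,\infty)$ on which $G_u$ increases. Substituting $y=G_u(r)$ gives

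$$I_s(u)=\int_s^\infty e^{s-y}\,\frac{r_y^{d-1}}{G_u'(r_y)}\,\mathrm dy.$$

By Step 1, $r_y\sim\sqrt{2y}$ and $G_u'(r_y)\sim\sqrt{2y}$. Therefore

$$I_s(u)\sim(2s)^{d/2-1}.\tag{11}$$

*Step 3: domination.* Put $Y=Y_{1/2}$, take $s\ge1$, and let

$$A_s=\{\log B_1\le s/2,\ Y\le\sqrt s/4\}.$$

Lemma 2 and the normal tails of the $\bar W_j$ give $\Pr(A_s^c)\le Ce^{-cs}$.

On $A_s$ we have $G_u(0)\le s/2$, and (10) gives $G_u(2\sqrt s)\ge s$. So $r_s\le2\sqrt s$. Convexity gives $G_u(r_s(1+y))\ge s+sy/2$ for $y\ge0$. Thus, on $A_s$,

$$I_s(u)\le r_s^d\int_0^\infty e^{-sy/2}(1+y)^{d-1}\,\mathrm dy\le Cs^{d/2-1}.$$

On the whole probability space, (10) gives $s-G_u(r)\le-r^2/8$ for $r\ge8Y+4\sqrt s$. Hence $I_s(u)\le C(Y+\sqrt s)^d$. By the Cauchy–Schwarz inequality, the contribution of $A_s^c$ to (9) is exponentially small in $s$.

Bounded convergence in (9) and (11) now yields

$$\Pr(\log B_1>s)\sim c_d(2s)^{d/2-1}e^{-s}=\frac{s^{d/2-1}e^{-s}}{\Gamma(d/2)}\sim\Pr(\chi^2(d)>2s).$$

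This is (5). The last assertion follows from Proposition 1 and the absence of atoms. □

**Proof of Proposition 2.** Let $Y_1,\dots,Y_k$ be the coordinates of $n^{-1/2}\sum_iX_i$. If $nt\to\infty$, direct integration gives

$$\mathrm{BF}_t=\frac{1+o_{Q^n}(1)}{2k}\sqrt{\frac{2\pi}{nt}}\sum_je^{tY_j^2/2}.$$

Hence

$$T=\frac2{a-\beta}\log\frac{\sum_je^{aY_j^2/2}}{\sum_je^{\beta Y_j^2/2}}\le Y_*:=\max_jY_j^2.$$

The event that $Y_*>x$ and a second $Y_j^2$ exceeds $x/2$ has probability $O(e^{-3x/4})$, which is negligible. On the rest of $\{Y_*>x\}$ we have, uniformly, $T=Y_*+o(1)$ if $\beta>0$, and $T=Y_*-(2/a)\log k+o(1)$ if $\beta=0$. Finally, $\Pr(Y_*>x+y)\sim ke^{-y/2}\Pr(\chi^2(1)>x)$ for bounded $y$. □

**Proof of Corollary 1.** For fixed $b<1/2$, Lemma 3 gives

$$(\hat d,\,T_{1,b})\rightsquigarrow\Big(d+2\log_2\frac{B_b}{B_{2b}},\ \frac2{1-b}\log\frac{B_1}{B_b}\Big).$$

The function $y\mapsto\int e^{yW(h)-\|h\|^2/2}\bar M(\mathrm dh)$ is convex and equals one at zero. By Lemma 2 applied to $\pm W$, it is almost surely finite on $[-1,1]$, and hence Lipschitz near zero. Thus $\log B_b=O(\sqrt b)$ almost surely.

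Now let $n\to\infty$ and then $b\to0$. Then $(\hat d-d)\log(1/b)$ tends to zero in probability, and $\hat T_{1,b}-\chi^2_\alpha(\hat d)$ tends in law to $2\log B_1-\chi^2_\alpha(d)$. Theorem 1 completes the argument. □

## Appendix C Proofs in Section 3

**Proof of Theorem 2.** We smooth the law of the Bayes factor with a final block of observations, in the spirit of nonlinear renewal theory (Lai and Siegmund, 1977).

Put $\gamma=d/2$ and $s=x/2$, so that $s\to\infty$ and $s=o(n)$. Regard densities as probability vectors, with Euclidean norm $|\cdot|$. Since $q$ is positive, $K(\theta)\asymp|p_\theta-q|^2\asymp\|g_\theta\|^2$. Define

$$\Pi_n=\frac{n^\gamma}{c_*\Gamma(\gamma)}\,\Pi,\qquad B=\int L_n\,\mathrm d\Pi_n.$$

By (6), $nK$ has $\Pi_n$-density $(1+o(1))y^{\gamma-1}/\Gamma(\gamma)$, uniformly for $0<y\le Cs$.

*Step 1: the denominator.* Let $\hat p$ be the empirical distribution and $\epsilon=(nb)^{-1/2}$. By Hoeffding's inequality, outside an event of probability $O(e^{-2s})$ we have $|\hat p-q|\le C\sqrt{s/n}=o(\epsilon)$. There,

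$$b\log L_n(\theta)=\{D(\hat p\|q)-D(\hat p\|p_\theta)\}/\epsilon^2$$

equals $-K(\theta)/\epsilon^2+o(1)$ uniformly on $|p_\theta-q|\le R\epsilon$, for each fixed $R$. By Pinsker's inequality, it is at most $o(1)-cK(\theta)/\epsilon^2$ for all $\theta$. Hence (6) gives $\mathrm{BF}_b=(1+o(1))c_*\Gamma(\gamma)(nb)^{-\gamma}$, and

$$(1-b)T_{1,b}=2\log B+o(1),$$

with a nonrandom bound on the error.

*Step 2: change of measure.* Lemma 1 applies, because $\mathcal H$ is finite-dimensional and $V(\epsilon)\asymp\epsilon^d$. Choose $C_0\ge2$ large and put $\Theta_n=\{nK\le C_0s\}$. Then $\int_{\Theta_n^c}L_n\,\mathrm d\Pi_n\le1$ outside an event of probability $O(e^{-2s})$. Define

$$S_j=\log L_j(\theta),\qquad U_j=\log\int_{\Theta_n}L_j\,\mathrm d\Pi_n.$$

Since $bx\to0$, it suffices to prove $Q^n(U_n>s')\sim e^{-s}s^{\gamma-1}/\Gamma(\gamma)$ for every $s'=s+o(1)$.

Let $\mathbb M$ be the measure under which $\theta$ is distributed as $\Pi_n$ restricted to $\Theta_n$ and the data are iid from $p_\theta$. Its total mass is $O(s^\gamma)$, and its data marginal has density $e^{U_n}$ with respect to $Q^n$. With $\psi(y)=e^{-y}1\{y>0\}$, our goal becomes

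$$\int\psi(U_n-s')\,\mathrm d\mathbb M\sim\frac{s^{\gamma-1}}{\Gamma(\gamma)}.\tag{12}$$

As $\psi\le1$, sets of $\mathbb M$-measure $o(s^{\gamma-1})$ may be discarded.

*Step 3: separating a block.* Put $n_2=\lceil n/\sqrt s\rceil$, $n_1=n-n_2$ and $\eta=s^{1/10}$. Partition $\Theta_n$ into $O(s^{|\mathcal X|})$ cells on which $p_\theta$ has diameter at most $n^{-1/2}$. Discard the cells of $\Pi_n$-mass below $s^{-|\mathcal X|-1}$. Their total mass is $O(1/s)=o(s^{\gamma-1})$.

Split the data into the first $n_1$ and the last $n_2$ observations. Discard also the event that, for $j=1$ or $2$, the empirical distribution of block $j$ is farther than $\eta/\sqrt{n_j}$ from $p_\theta$. Its measure is $O(s^\gamma e^{-c\eta^2})$.

On the remaining set, take $\vartheta\in\Theta_n$ and put $z=\sqrt n\,|p_\vartheta-p_\theta|$. Let $R_j(\vartheta)$ be the log likelihood ratio of $\vartheta$ to $\theta$ in block $j$. All probabilities indexed by $\Theta_n$ are bounded away from zero for large $n$. Splitting $R_j$ into its mean and its fluctuation gives

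$$-C(z^2+\eta z)\le R_1\le-cz^2+C\eta z,\qquad|R_2|\le C(z^2s^{-1/2}+\eta zs^{-1/4}).$$

Using the cell of $\theta$ for the lower bound, we obtain

$$s^{-|\mathcal X|-1}e^{-C\eta}\le e^{U_{n_1}-S_{n_1}}=\int_{\Theta_n}e^{R_1}\,\mathrm d\Pi_n\le Cs^\gamma e^{C\eta^2}.$$

For a large constant $C_1$, the region $z>C_1\eta$ contributes $O(s^\gamma e^{-\eta^2})$ to the integrals of $e^{R_1}$ and $e^{R_1+R_2}$. This is negligible relative to the lower bound. On $z\le C_1\eta$ we have $|R_2|=O(s^{-1/20})$. Consequently, uniformly on the remaining set,

$$|U_{n_1}-S_{n_1}|\le Cs^{1/5},\qquad U_n=U_{n_1}+S_n-S_{n_1}+o(1).\tag{13}$$

On this set we also have $|S_n-nK|\le C\eta\sqrt s$, so $U_n=nK+O(s^{3/5})$. Parameters with $nK<s/2$ therefore contribute nothing for large $n$.

Let $\tilde U=U_{n_1}$ when the first inequality of (13) holds, and $\tilde U=S_{n_1}$ otherwise. Then $\tilde U$ depends only on $\theta$ and the first block. If $|y-y'|\le\delta$, then

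$$e^{-2\delta}\psi(y'-\delta)\le\psi(y)\le e^{2\delta}\psi(y'+\delta).$$

So (12) follows if, for every $s'=s+o(1)$,

$$\int_{nK\ge s/2}\psi(\tilde U+S_n-S_{n_1}-s')\,\mathrm d\mathbb M\sim\frac{s^{\gamma-1}}{\Gamma(\gamma)}.\tag{14}$$

*Step 4: two local limits.* Fix $\theta$ with $s/2\le nK\le C_0s$. All estimates below are uniform in such $\theta$. Under $p_\theta$, the variable $\log(p_\theta/q)(X_1)-K$ is centred, has variance $\varsigma^2=(2+o(1))K\to0$, and is bounded by $C\varsigma$. Put $\tau_j=\varsigma\sqrt{n_j}$. Then $\tau_2\asymp s^{1/4}$ and $\tau_1^2=(2+o(1))nK$.

Apply Lemma 4 to the second block with $w=1$ and $\iota=3$. Given the first block, the integrand in (14) has expectation

$$\tau_2^{-1}\{\phi(z)+o(1)(1+|z|)^{-3}\},\qquad z=(\tilde U+n_2K-s')/\tau_2.$$

Since $|\tilde U-S_{n_1}|\le Cs^{1/5}=o(\tau_2)$, the same formula holds with $z=(S_{n_1}+n_2K-s)/\tau_2$.

Next apply Lemma 4 to the first block, with $w=\tau_2$ and $\iota=3/2$, for the functions $\phi(z)$ and $(1+|z|)^{-3}$. Writing $y=nK$, the expectation given $\theta$ is

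$$\frac1{\sqrt{2y}}\left\{\phi\Big(\frac{y-s}{\sqrt{2y}}\Big)+o(1)\Big(1+\frac{|y-s|}{\sqrt{2y}}\Big)^{-3/2}\right\}.$$

Integrate this over $s/2\le y\le C_0s$ against $(1+o(1))y^{\gamma-1}/\Gamma(\gamma)$. The substitution $y=s+z\sqrt{2s}$ and dominated convergence give (14). □

## Appendix D Proofs in Section 4

**Proof of Proposition 3.** (a) Put $F=F_\theta=p_\theta/q-1$. We use simultaneous resolution of singularities (Hironaka, 1964; see Watanabe, 2009, Chapter 2). There is a proper analytic map from a manifold onto a neighbourhood of $\Theta$, which is an isomorphism off null sets. In local coordinates $w$ centred at any point of the manifold, $\|F\|^2$, each $f_j$ and the Jacobian are monomials times nowhere vanishing analytic functions. Finitely many compact charts cover the preimage of $\Theta$.

In a chart, $\|F\|\asymp|w^{\mathbf k}|$ for a multi-index $\mathbf k$. So the derivatives of $F$ in $w_j$ of order below $k_j$ vanish on $\{w_j=0\}$. It follows that $F=w^{\mathbf k}\tilde F(w)$, with $\tilde F$ analytic in $L^4(Q)$ and nowhere zero. Hence $\{F/\|F\|\}$ is relatively compact in $L^4(Q)$.

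Since $F=g+g^2/4$ and $|g|\le2|F|$,

$$\|g_\theta-F_\theta\|\le C\|F_\theta\|^2.\tag{15}$$

By compactness and continuity, $\|g_\theta\|\to0$ forces $\theta$ to approach $\{p_\theta=q\}$, and thus $\|F_\theta\|\to0$. With (15), this proves the compactness condition of Assumption 1.

Write $D(q\|p_\theta)=Q\{F^2(1/2+\zeta)\}$, where $\zeta=\{F-\log(1+F)\}/F^2-1/2$, extended by zero at $F=0$. We have $|\zeta|\le C(1+|\log(1+F)|)$. As $\|F\|\to0$, $\zeta$ is bounded in $\mathcal H$ and tends to zero in probability, hence weakly. Since $\{F^2/\|F\|^2\}$ is relatively compact in $\mathcal H$, we get $Q(F^2\zeta)=o(\|F\|^2)$. This proves Assumption 1.

After a partition of unity and a split into orthants, $\Pi$ is a finite sum of images of measures $\varphi_1(w)w^{\mathbf e}\,\mathrm dw$ on $[0,1]^p$. Here $e_j>-1$, and $\varphi_1\ge0$ is continuous with $\varphi_1(0)>0$. Charts with $\mathbf k=0$ do not contribute to (2) for small $\epsilon$.

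In any other chart, put $\kappa_j=(e_j+1)/k_j\in(0,\infty]$. Let the minimum $\kappa_*$ be attained $m_*$ times. Under the probability law proportional to $w^{\mathbf e}\,\mathrm dw$, the variables $-k_j\log w_j$ with $k_j>0$ are independent exponentials with rates $\kappa_j$. Condition on the coordinates that do not attain the minimum, and use the gamma tail for the sum over those that do. This gives

$$\Pr(w^{\mathbf k}\le\epsilon)\sim c\,\epsilon^{\kappa_*}|\log\epsilon|^{m_*-1}.$$

It also shows that, given this event, $w^{\mathbf k}/\epsilon$ and $w$ are asymptotically independent. The first has limiting density $\kappa_*r^{\kappa_*-1}$ on $[0,1]$. The minimizing coordinates of $w$ tend to zero, and the others have limiting density proportional to $\prod_jw_j^{e_j-\kappa_*k_j}$.

Since $F/\epsilon=(w^{\mathbf k}/\epsilon)\tilde F(w)$, the chart contributes

$$\epsilon^{\kappa_*}|\log\epsilon|^{m_*-1}\Big\{\int\Psi\,\mathrm dM_*+o(1)\Big\}$$

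to $\int\Psi(F/\epsilon)\,\mathrm d\Pi$, where $M_*$ is nonzero and homogeneous of degree $\kappa_*$. Sum over the charts and use (15). The leading exponent $\min\kappa_*$ is $2\lambda$, by the standard formula for the real log canonical threshold. The largest corresponding $m_*$ is $m$.

(b) The argument follows the almost everywhere invariance results for limit experiments (Le Cam, 1973) and tangent measures (Preiss, 1987). Identify each $L^2(Q_\nu)$ with $L^2(\mu)$, so that $g_\theta$ becomes $2\sqrt{p_\theta}-2\sqrt{q_\nu}$. Write $M_\nu$ for the limit in (2). Take a countable measure-determining family of functions $\Psi$ as in (2), and let $\Psi_0(h)=(1-\|h\|)_+$. For every $\nu$, as $j\to\infty$,

$$A_j^\Psi(\nu):=\frac{\int\Psi(2j(\sqrt{p_\theta}-\sqrt{q_\nu}))\,\mathrm d\Pi}{\int\Psi_0(2j(\sqrt{p_\theta}-\sqrt{q_\nu}))\,\mathrm d\Pi}\to A^\Psi(\nu):=\frac{\int\Psi\,\mathrm dM_\nu}{\int\Psi_0\,\mathrm dM_\nu}.$$

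The functions $A_j^\Psi$ are continuous. By Egorov's theorem, almost every $\nu_0$ is a Lebesgue density point of a compact set $E$ on which the convergence is uniform for each $\Psi$. Given $z\in\mathbb R^{p_0}$, we can therefore choose $\nu_j\in E$ with $j(\nu_j-\nu_0)\to z$. Then $A_j^\Psi(\nu_j)\to A^\Psi(\nu_0)$.

On the other hand, $2j(\sqrt{q_{\nu_j}}-\sqrt{q_{\nu_0}})$ converges to the score $h_z$ in direction $z$. Applying (2) at $\nu_0$ to the numerator and denominator of $A_j^\Psi(\nu_j)$ gives

$$\int\Psi(h-h_z)\,M_{\nu_0}(\mathrm dh)=A^\Psi(\nu_0)\int\Psi_0(h-h_z)\,M_{\nu_0}(\mathrm dh).$$

Thus the translate of $M_{\nu_0}$ is a multiple of $M_{\nu_0}$. Both measures give mass $(1+o(1))R^\kappa$ to the ball of radius $R\to\infty$, so the multiple is one. □

**Proof of Proposition 4.** Let $\phi_\xi$ be the $\mathcal N_\ell(\xi,\mathbf I_\ell)$ density. For complex $\xi$ in a bounded set, $|\phi_\xi(x)/q(x)|\le Ce^{C|x|}$. Also $|\log(p_\theta/q)(x)|\le C(1+|x|)$. Hence both models are analytic at $q$.

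Let $w_i^*$ and $\xi_i^*$ be the true weights and means. By Gassiat and van Handel (2014, Theorem 3.10 and Section 1), there are small disjoint balls $A_i$ around the $\xi_i^*$, with $A_0$ the complement of their union, such that

$$\|g_\theta\|\asymp\sum_{\xi_j\in A_0}w_j+\sum_{i=1}^{k_0}\Big\{\Big|\sum_{\xi_j\in A_i}w_j-w_i^*\Big|+\Big|\sum_{\xi_j\in A_i}w_j(\xi_j-\xi_i^*)\Big|+\sum_{\xi_j\in A_i}w_j|\xi_j-\xi_i^*|^2\Big\}.\tag{16}$$

For $k_0$ components, (16) shows that $q$ has exactly $k_0!$ parameter values, each with nonsingular information. So $M_0$ is a multiple of Lebesgue measure on the span $\mathcal T$ of the scores, and $V_0(\epsilon)\sim c\epsilon^{p_0}$ with $p_0=k_0(\ell+1)-1$.

*The exponent.* Let $\delta(\xi)$ be the distance from $\xi$ to the nearest true mean. If (16) is at most a small $\epsilon$, each $A_i$, $i\ge1$, contains a component of weight at least $w_i^*/(2k)$. Call one such component the leader of $A_i$. The other $k-k_0$ components satisfy $w_j\delta(\xi_j)^2\le C\epsilon$. Given these, the $p_0$ free coordinates of the leaders lie in a set of volume $O(\epsilon^{p_0})$.

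Conversely, suppose the other components satisfy $w_j\le c$ and $w_j\delta(\xi_j)^2\le\epsilon$, with $c$ small. There is a set of leaders of volume at least $c\epsilon^{p_0}$ for which the first two terms in each brace of (16) are $O(\epsilon)$. These leaders lie within $O(\sqrt\epsilon)$ of the true means, so the whole of (16) is $O(\epsilon)$.

In both cases the leaders' factors in the prior density are bounded above and below. Each other component contributes

$$\int_\Xi\int_0^1w^{\alpha_1-1}1\{w\delta(\xi)^2\le\epsilon\}\,\mathrm dw\,\mathrm d\xi\asymp\int_\Xi\min\{1,\epsilon/\delta(\xi)^2\}^{\alpha_1}\,\mathrm d\xi,$$

and restricting to $w\le c$ does not change the order. This order is $\epsilon^{\min(\alpha_1,\ell/2)}$, with an extra factor $|\log\epsilon|$ when $\alpha_1=\ell/2$. Proposition 3(a) turns these bounds into the stated asymptotics for $v$.

*Invariance.* Any $h_0\in\mathcal T$ can be written as

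$$h_0q=\sum_iw_i^*\{\eta(\xi_i^*)\phi_{\xi_i^*}+\zeta(\xi_i^*)^\top\nabla_\xi\phi_{\xi_i^*}\},\qquad\sum_iw_i^*\eta(\xi_i^*)=0,$$

with $\eta$ and $\zeta$ smooth and compactly supported inside $\Xi$. Define $\theta\mapsto\theta'$ by

$$\xi_j'=\xi_j+\epsilon\zeta(\xi_j),\qquad w_j'=\frac{w_j\{1+\epsilon\eta(\xi_j)\}}{\sum_lw_l\{1+\epsilon\eta(\xi_l)\}}.$$

For small $\epsilon$, this is a diffeomorphism of $\Theta$ that changes $\Pi$ by a uniform factor $1+O(\epsilon)$. The vector $(F_{\theta'}-F_\theta)/\epsilon$ is bounded in $\mathcal H$ over $\Theta$. On $\{\|F_\theta\|\le R\epsilon\}$ it tends uniformly to $h_0$, because (16) forces the mixing measure to converge weakly to the true one. Changing variables in (2) and using (15) gives $\int\Psi(h+h_0)\,M(\mathrm dh)=\int\Psi\,\mathrm dM$. □

**Proof of Proposition 5.** The model is analytic at $q$. For $\xi\ne1/2$, write $\mathrm{Bin}(k,\xi)/q-1=\rho(\xi)u_\xi$ with $\|u_\xi\|=1$ and $\rho(\xi)>0$. Then

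$$\rho(\xi)^2=\{1+4(\xi-1/2)^2\}^k-1,$$

so $\rho(\xi)\asymp|\xi-1/2|$. The divergence $K$ is strictly increasing in $\omega$. As $K\to0$, we have uniformly $K\sim\omega^2\rho(\xi)^2/2$ and $\omega\,\partial_\omega K\sim2K$.

Let $\omega_y(\xi)$ solve $K=y$, where a solution exists, and let $\pi_\omega$ be the beta density. Then $\omega_y(\xi)\sim\sqrt{2y}/\rho(\xi)$ uniformly, and

$$f(y)\sim\frac1{2y}\int\omega_y(\xi)\,\pi_\omega(\omega_y(\xi))\,\pi_\xi(\xi)\,\mathrm d\xi.$$

The integrand is at most $C\min\{1,\sqrt y/|\xi-1/2|\}^{\alpha_1}$. For $\alpha_1<1$, dominated convergence shows that the integral is asymptotic to $cy^{\alpha_1/2}$. For $\alpha_1>1$, the substitution $\xi=1/2+z\sqrt y$ shows that it is asymptotic to $c\sqrt y$. This proves (6), and identifies $\kappa=d=\min(\alpha_1,1)$.

Let $\alpha_1<1$. Substituting $r=\omega\rho(\xi)/\epsilon$ in (2) and using (15), we see that $\sigma$ is the law of $u_\xi$ when $\xi$ has density proportional to $\rho^{-\alpha_1}\pi_\xi$. For $e(x)=(2x-k)^2-k$ and $\xi\ne1/2$,

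$$\rho(\xi)\langle e,u_\xi\rangle=k(k-1)(2\xi-1)^2>0.$$

Shifting $W$ by $-r\langle e,\cdot\rangle$ and letting $r\to\infty$ therefore sends $B_1$ to zero, by dominated convergence. Each shifted law is equivalent to the original one. Hence $\Pr(B_1<\delta)>0$ for every $\delta>0$. □
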